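# Sharp Approximation Thresholds for Fairness-Aware Recommendation to Large Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness-aware group recommendation selects $K$ items for $n$ users so that their utilities are high and balanced. Maximizing Least Misery or Min-Max Ratio fairness is known to be NP-hard. This paper determines the unavoidable loss, including its leading constant, for average utilities and groups much larger than the list. Let $\delta=\sqrt{2\ln(n/K)/K}$, and fix rationals $0<\alpha\le\beta<1$. Suppose that some list keeps all utilities in $[\alpha,\beta]$. We give a deterministic polynomial-time algorithm that misses the two ends of this interval by at most $(\sqrt{\alpha(1-\alpha)}+\varepsilon)\delta$ and $(\sqrt{\beta(1-\beta)}+\varepsilon)\delta$, when $n/K$ is large and $n$ is polynomial in $K$. Replacing $+\varepsilon$ by $-\varepsilon$ at either end is NP-hard, even with binary relevances. The reduction is deterministic when $n=\lfloor K^c\rfloor$ for any rational $c>1$, and randomized for the other group sizes in this range. We also obtain sharp thresholds for Variance and Jain's fairness when all users can receive the same fixed utility.

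## 1 INTRODUCTION

A group recommender gives one list to people with different tastes, such as a playlist for an audience or a set of offers for an online community. A list that is good on average may serve some members badly.

Lin Xiao et al. [23] model this concern with four fairness measures. Their Theorem 3.4 states that two of them, Least Misery and Min-Max Ratio, are NP-hard to maximize. Their reduction separates a minimum utility of $0$ from one of $1/K$, which is the value of a single item. It leaves open how much fairness an efficient algorithm has to give up.

We answer this question for large groups under the Average utility of [23]. For $n=\lfloor K^c\rfloor$ with $c>1$, and unless P = NP, the best polynomial-time additive error for Least Misery is, to leading order,

$$\sqrt{\frac{\ln(n/K)}{2K}}.$$

More generally, we find the constant for every fixed pair of minimum and maximum utilities in $(0,1)$. This gives the threshold for Min-Max Ratio as well. The lower bound holds even when a perfectly fair list exists, and the matching algorithm nearly preserves social welfare.

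The main difficulty is that the constant depends on the exponent $c$, so the reduction cannot afford any polynomial waste in the number of users. We construct an explicit set of users of nearly optimal size that detects Gaussian tail events.

Section 2 reviews earlier work. Section 3 gives the model and the hardness results, Section 4 gives the algorithms, and Section 5 concludes.

## 2 RELATED WORK

### 2.1 Group Recommendation and Max-Min Selection

Max-min selection also appears in participatory budgeting [20] and, with costs, in robust optimization [10]. Krause et al. [12] use Hitting Set to rule out multiplicative approximation in general. That gap, too, is the value of one item. For larger optima, rounding and concentration give positive results, even for submodular utilities [9, 18]. In our setting, the rounding of [9] has additive error $O(\sqrt{\ln n/K})$.

Sharp hardness is known when the objective is a sum over users, by work of Feige [11] and of Barman, Fawzi and Fermé [6]. Our local gadget is a variant of their partition systems.

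### 2.2 Discrepancy and Derandomization

The saving from $\ln n$ to $\ln(n/K)$ goes back to Spencer [19] and its algorithmic versions [3, 15]. Our algorithm follows the multiplicative-weights walk of Levy, Ramadas and Rothvoss [13], with a variance term as in Bansal, Laddha and Vempala [4]. We tune these methods to keep the leading constant.

The closest lower bound is due to Charikar, Newman and Nikolov [8]; see also [5]. For $O(N)$ sets on $N$ points, it is NP-hard to distinguish discrepancy zero from $\Omega(\sqrt N)$. Like them, we amplify a gap in a sum of squares. Our result differs in three ways. First, it captures the logarithmic growth in the number of users. Second, its constant matches an algorithm. Third, it forces a deviation in each direction separately, at every fixed utility level.

Explicit hitting sets of polynomial size are known for halfspaces [16] and combinatorial rectangles [14]. We borrow from this line of work the idea of enumerating densities and hitting each coordinate with an expander. To reach the optimal exponent, we combine it with Behrend's sphere construction [7].

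## 3 FAIRNESS MODELING AND HARDNESS

### 3.1 Individual Utility Modeling

There are $n$ users and $m$ items, with rational relevances $rel(u,j)\in[0,1]$. A *list* is a set of exactly $K\le m$ items.

**Definition 3.1. Individual Utility:** Under the Average semantic of [23], a list $I$ gives user $u$ the utility
$$U(u,I)=\frac1K\sum_{j\in I}rel(u,j).$$

### 3.2 Social Welfare and Fairness Modeling

**Definition 3.2. Social Welfare and Fairness [23]:** Let $SW$, $\mathrm{Var}$, $U_{\min}$ and $U_{\max}$ be the mean, variance, minimum and maximum of the $n$ utilities. The fairness measures are
$$F_{LM}=U_{\min},\qquad F_M=\frac{U_{\min}}{U_{\max}},\qquad F_{Var}=1-\mathrm{Var},\qquad F_J=\frac{SW^2}{SW^2+\mathrm{Var}}.$$

Throughout, we write
$$\sigma(p)=\sqrt{p(1-p)},\qquad \delta=\sqrt{\frac{2\ln(n/K)}{K}}.$$

**Problem 1.** *Fix rationals $0<\alpha\le\beta<1$ and $\varepsilon>0$. Given an instance with binary relevances, distinguish between two cases.*

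- *YES: some list has $U_{\min}=\alpha$ and $U_{\max}=\beta$.*
- *NO: every list has both $U_{\min}\le\alpha-(\sigma(\alpha)-\varepsilon)\delta$ and $U_{\max}\ge\beta+(\sigma(\beta)-\varepsilon)\delta$.*

**Theorem 3.3.**

*(a) For every rational $c>1$, Problem 1 is NP-hard on instances with $n=\lfloor K^c\rfloor$.*

*(b) There is $C=C(\alpha,\beta,\varepsilon)$ such that, for every polynomially bounded and polynomial-time computable function $n(K)\ge CK$, Problem 1 with $n=n(K)$ is NP-hard under randomized reductions.*

The same construction handles the other two measures, with no restriction on $n$.

**Theorem 3.4.** *Fix a rational $p\in(0,1)$ and $\varepsilon\in(0,1)$. For binary relevances, it is NP-hard to distinguish instances where some list gives every user utility $p$ from instances where every list has*
$$F_{Var}\le1-(1-\varepsilon)\frac{p(1-p)}{K}\quad\text{and}\quad F_J\le1-(1-\varepsilon)\frac{1-p}{pK}.$$

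Both theorems remain true when $K$ is required to exceed any given constant. We first build an exponentially large population of potential users, and then select a group from it.

We use the following standard tool. A multiset $H$ in a finite abelian group $\Gamma$ is *$\lambda$-biased* if every nontrivial character has average at most $\lambda$ in absolute value on $H$. Such a multiset of size $O(\lambda^{-2}\log|\Gamma|)$ can be computed deterministically in time $\mathrm{poly}(|\Gamma|,1/\lambda)$ [1, 22]. By Parseval's identity, every $\phi:\Gamma\to\mathbb R$ satisfies
$$\mathbb E_{s\in\Gamma}\big(\mathbb E_{a\in H}\,\phi(s+a)-\mathbb E\phi\big)^2\le\lambda^2\,\mathbb E\phi^2. \tag{1}$$

### 3.3 Reduction from Label Cover

A Label Cover instance consists of a simple bipartite graph $(V,W,E)$, label sets $\mathcal A$ and $\mathcal B$, and a map $\pi_{vw}:\mathcal A\to\mathcal B$ for each edge. A labeling satisfies $vw$ if $\pi_{vw}$ sends the label of $v$ to the label of $w$. For every $\gamma>0$, it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\gamma$ fraction of the edges. This holds for biregular graphs whose degrees $d_V,d_W$ and label sets depend only on $\gamma$ [2, 11, 17].

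Fix a small rational $\eta>0$ with $4\eta<\min\{\sigma(\alpha)^2,\sigma(\beta)^2\}$, and take $\gamma=\eta^3$. By taking disjoint copies, assume that $|W|=2T$ with $T$ large. Identify $W$ with $\{0,1\}\times\mathbb Z_T$. Choose a constant integer $h_0$ such that $h=h_0d_W\ge4/\eta^2$ and $\alpha h,\beta h,\eta h$ are integers.

**Items.** Each $v\in V$ owns $d_V$ *bunches*, each consisting of $h_0$ *slots*. An item is a pair $(z,a)$ of a slot $z$ and a label $a\in\mathcal A$. The list length is the number of slots, $K=2hT$. Thus $m=O(K)$.

**Configurations.** Color $V$ with at most $d_Vd_W$ colors so that vertices with a common neighbor get different colors. A *rotation* assigns an element of $\mathbb Z_{d_V}$ to each color. A vertex whose color is assigned $r$ sends its $i$-th bunch to its $(i+r)$-th neighbor. Each $w\in W$ then receives $h$ slots, which form its *star*. Under a uniform rotation, the neighbors of $w$ choose their bunches for $w$ independently and uniformly.

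An *offset* is an element $o$ of a fixed $\frac12$-biased multiset in $\mathbb Z_T$. It pairs the stars of $(0,i)$ and $(1,i+o)$ into *unit* $i$. A *configuration* is a rotation together with an offset. There are $O(\log T)$ configurations.

**Potential users.** Fix a level $p\in\{\alpha,\beta\}$. A *letter* for a unit consists of a sign $e=\pm1$ and, for each $\rho\in\mathcal B$, two sets:

- a set of $(p+e\eta)h$ slots of the first star;
- a set of $(p-e\eta)h$ slots of the second star.

After numbering the slots of each star, all units have the same alphabet $\Sigma$ of constant size.

A potential user is a configuration together with a word in $\Sigma^T$. Suppose that slot $z$ is owned by $v$ and lies in the star of $w$. The user has relevance $1$ for item $(z,a)$ if $z$ belongs to that star's set with index $\pi_{vw}(a)$, and relevance $0$ otherwise.

Given a list $I$ and a configuration, let $f_i:\Sigma\to\mathbb Z$ count the relevant items of $I$ in unit $i$. These functions are bounded by a constant. The user with word $\omega$ has utility $\sum_i f_i(\omega_i)/K$. Under a uniform letter the sign is uniform, so each item is relevant with probability $p$. Hence
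$$\sum_i\mathbb Ef_i=pK. \tag{2}$$

**Lemma 3.5.** *If the Label Cover instance is satisfiable, one list gives every potential user a utility equal to her level. If no labeling satisfies more than a $\gamma$ fraction of the edges, then for every list and each level $p$,*
$$\mathbb E_{\mathrm{configuration}}\sum_i\mathrm{Var}f_i\ \ge\ (\sigma(p)^2-3\eta)K.$$

**Proof.** *"Satisfiable ⇒ equal utilities":* In each slot, choose the label of its owner. All chosen items in a star project to the same $\rho$. Every unit therefore contributes $2ph$, and the total is $pK$.

*"Far from satisfiable ⇒ large variance":* Fix a list $I$. For a slot $z$ in the star of $w$, let $x_{z\rho}$ count the items of $I$ in $z$ that project to $\rho$. With $z$ ranging over this star, put
$$K_w=\sum_{z,\rho}x_{z\rho},\qquad D_w=\sum_\rho\Big[\sum_zx_{z\rho}^2-\frac1h\Big(\sum_zx_{z\rho}\Big)^2\Big]\ge0.$$
The sum of the $x_{z\rho}$ over a uniform set of $qh$ slots has variance $q(1-q)h/(h-1)$ times the bracket. Conditioning on the signs gives
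$$\sum_i\mathrm{Var}f_i\ge(\sigma(p)^2-\eta)\sum_wD_w+\eta^2\sum_{\text{units }\{w,w'\}}(K_w-K_{w'})^2. \tag{3}$$

Call a star *heavy* if $K_w>2h$, and *light* otherwise. Fix the rotation, and let $\phi(i)=K_{(0,i)}-h$ and $\psi(i)=K_{(1,i)}-h$. Their means sum to zero, so the product of the means is nonpositive. The bias bound then gives $\mathbb E_o\sum_i\phi(i)\psi(i+o)\le\frac12\|\phi\|_2\|\psi\|_2$. Averaged over offsets, the last term of (3) is thus at least
$$\frac{\eta^2}2\sum_w(K_w-h)^2\ge\frac{\eta^2h}4\sum_{w\text{ heavy}}K_w\ge\sum_{w\text{ heavy}}K_w. \tag{4}$$

Call a bunch *small* if it holds at most $h_0/\eta$ items of $I$. Let $N_{w\rho}$ be the sum of $x_{z\rho}$ over the small bunches in the star of $w$. In a light star, the other bunches occupy at most $2\eta h$ slots. By Cauchy–Schwarz,
$$\Big(\sum_zx_{z\rho}\Big)^2\le2N_{w\rho}^2+4\eta h\sum_zx_{z\rho}^2.$$
Since the $x_{z\rho}$ are integers, each light star satisfies
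$$D_w\ge(1-4\eta)K_w-\frac2h\sum_\rho N_{w\rho}^2. \tag{5}$$

Let $y_v(a)$ be the number of items of $I$ with label $a$ in small bunches of $v$, multiplied by $\eta/(d_Vh_0)$. Then $\sum_ay_v(a)\le1$. Put
$$P_w(\rho)=\frac1{d_W}\sum_{v\sim w}y_v(\pi_{vw}^{-1}(\rho)).$$
Label each $v$ from a distribution that dominates $y_v$, and label each $w$ by a maximizer of $P_w$. This shows that the average of $\max_\rho P_w(\rho)$ over $w$ is at most $\gamma$. Also $1/d_W\le\gamma$, since one edge at each $w$ can always be satisfied.

Expand $N_{w\rho}^2$ into terms from one neighbor and terms from two different neighbors. Independence gives
$$\mathbb E\sum_\rho N_{w\rho}^2\le d_W\frac{h_0^2}{\eta^2}+\frac{h^2}{\eta^2}\sum_\rho P_w(\rho)^2\le\frac{h^2}{\eta^2}\Big(\frac1{d_W}+\max_\rho P_w(\rho)\Big).$$
The sum of this bound over $w$ is at most $2\eta hK$. By (3), (4) and (5), the expected variance is at least $(\sigma(p)^2-\eta)(1-8\eta)K\ge(\sigma(p)^2-3\eta)K$. □

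### 3.4 Selecting the Users

We next find a small set of words that turns variance into a large deviation. The first lemma gives a set that attains the Chernoff bound for a sum of few terms.

**Lemma 3.6.** *Let $\Gamma$ be a set with $|\Gamma|\ge2$, let $k,L\ge1$ be integers, and put $J=\lceil\ln|\Gamma|\rceil$. There is a set $\mathcal G\subseteq\Gamma^k$ of size at most $e^L|\Gamma|^2(2kJ)^{O(k)}$, computable in time polynomial in this bound, such that for all $Y_1,\dots,Y_k:\Gamma\to\mathbb R$,*
$$\max_{\omega\in\mathcal G}\sum_jY_j(\omega_j)\ \ge\ \inf_{\theta>0}\frac{L+\sum_j\ln\mathbb Ee^{\theta Y_j}}{\theta}.$$

**Proof.** For $\ell=0,\dots,J$, let $v_j(\ell)$ be the $\lceil e^{-\ell}|\Gamma|\rceil$-th largest value of $Y_j$, counted with multiplicity. Then $v_j(0)=\min Y_j$, $v_j(J)=\max Y_j$, and
$$\Pr[Y_j>v_j(\ell)]\le e^{-\ell}\le\Pr[Y_j\ge v_j(\ell)].$$
Hence $\mathbb Ee^{\theta Y_j}\le\sum_\ell e^{1-\ell+\theta v_j(\ell)}$. With $R=\lceil1+\ln(J+1)\rceil$, we get
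$$\max_\ell\,(\theta v_j(\ell)-\ell)\ge\ln\mathbb Ee^{\theta Y_j}-R. \tag{6}$$

Increase $\theta$ from $0$, keeping a maximizer $\ell_j$ for each $j$. At a breakpoint, update the maximizers one at a time. The sum $\sum_j\ell_j$ starts at $0$ and changes by at most $J$ per update. There are two cases.

- The sum reaches $L+kR$. At the first such moment, (6) shows that $\sum_jv_j(\ell_j)$ is at least the infimum.
- The sum never reaches $L+kR$. Eventually $v_j(\ell_j)=\max Y_j$ for all $j$, and the sum of these maxima is again at least the infimum.

In both cases we obtain a tuple with $\sum_j\ell_j\le L+kR+J$.

Identify $\Gamma$ with a cyclic group. Let $H_\ell$ have size $O(kJe^\ell)$ and squared bias at most $e^{-\ell}/(2k)$. Apply (1) to the indicator of $\{Y_j\ge v_j(\ell_j)\}$. The translate $s+H_{\ell_j}$ misses this set for at most a $1/(2k)$ fraction of all $s$, so some $s$ works for every $j$.

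Let $\mathcal G$ be the union of the products $\prod_j(s+H_{\ell_j})$ over all $s$ and all tuples with $\sum_j\ell_j\le L+kR+J$. Its size is at most $|\Gamma|(J+1)^k\,O(kJ)^k\,e^{L+kR+J}$, as required. □

**Lemma 3.7.** *Fix a finite alphabet $\Sigma$ and positive rationals $\kappa,v,B,\varepsilon$. For large $T$, one can compute in time $\mathrm{poly}(T)$ a set $\mathcal H\subseteq\Sigma^T$ of size at most $T^{1+\kappa+o(1)}$ with the following property. Whenever $f_1,\dots,f_T:\Sigma\to[-B,B]$ have mean zero and $\sum_i\mathrm{Var}f_i\ge vT$,*
$$\max_{\omega\in\mathcal H}\sum_if_i(\omega_i)\ge(1-\varepsilon)\sqrt{2\kappa vT\ln T}.$$

**Proof.** It suffices to obtain the factor $1-3\varepsilon$ for small $\varepsilon$. Put
$$L=\lceil\kappa\ln T\rceil,\qquad \tau=\sqrt{2LvT},\qquad \theta_0=2L/\tau.$$

*Step 1: smoothing.* Identify the letters with $|\Sigma|$ equal half-open arcs of $\mathbb R/\mathbb Z$, starting at $0$. Let $g_i$ be the convolution of the step function $f_i$ with the Fejér kernel of degree $F$. It is a trigonometric polynomial of degree at most $F$, with mean zero and $|g_i|\le B$. These step functions form a finite-dimensional space, so a constant $F$ ensures $\|g_i\|_2^2\ge(1-\varepsilon)\mathrm{Var}f_i$ for all of them.

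Let $P$ be a multiple of $|\Sigma|$, and let $y_1,\dots,y_T$ be multiples of $1/P$. The kernel is a probability density, so $\sum_ig_i(y_i)$ is an average of $\sum_if_i(y_i+\nu)$ over a *common* shift $\nu$. Rounding $\nu$ down to a multiple of $1/P$ changes no letter. It therefore suffices to construct a set of such points $y$ that works for the $g_i$, and to take all $P$ shifts of each point.

*Step 2: three exact moments.* Let $D=\lceil\sqrt{\ln T}\rceil$ and $M=\lceil(DT)^{1/(D-2)}\rceil$. Points of $\{1,\dots,M\}^D$ have at most $DM^2$ different squared norms. Some sphere thus contains $T$ of them, say $\xi_1,\dots,\xi_T$. No three of these are collinear.

Put $Q=3F+1$, $P=|\Sigma|QM$ and $\Omega=\mathbb Z_P^D$. Then $P=T^{o(1)}$ and $|\Omega|=T^{1+o(1)}$. For $s\in\Omega$ and $t\in\mathbb Z_Q$, define
$$y_i(s,t)=\frac{\langle\xi_i,s\rangle}P+\frac tQ\pmod 1.$$

Consider integers $r_i$, at most three of them nonzero, with $\sum_i|r_i|\le3F$. The mean of $\exp(2\pi\mathrm i\sum_ir_iy_i)$ over $(s,t)$ vanishes unless $\sum_i r_i\equiv0\pmod Q$ and $\sum_i r_i\xi_i\equiv0\pmod P$. Since $Q>3F$ and $P>3FM$, these congruences are equalities. Affine independence then forces all $r_i=0$. Consequently, any product of at most three factors $g_i(y_i)$ has the same mean as it would for independent uniform $y_i$.

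Let $k=\lceil(\ln T)^{2/3}\rceil$, and split the indices into $k^2$ blocks of nearly equal size. For a block $b$, put
$$X_b(s,t)=\sum_{i\in b}g_i(y_i(s,t)),\qquad S_b=\sum_{i\in b}\|g_i\|_2^2.$$
We have shown that $\mathbb EX_b^2=S_b$ and $|\mathbb EX_b^3|\le B^3T$. Since $Q>F$, we also have $\mathbb E_tX_b(s,t)=0$ for every fixed $s$.

*Step 3: independent blocks.* Let $H\subseteq\Omega$ be $\lambda$-biased with $\lambda=(\ln T)^{-10}$, so that $|H|$ is polylogarithmic. Given a seed $s\in\Omega$, let each block independently choose $(a,t)\in H\times\mathbb Z_Q$ and use the coordinates $y_i(s+a,t)$. The logarithmic moment generating function of the total is
$$\Lambda_s(\theta)=\sum_b\ln\mathbb E_{a,t}\,e^{\theta X_b(s+a,t)}.$$
Each summand is nonnegative by Jensen's inequality. We claim that some seed satisfies
$$L+\Lambda_s(\theta)\ge(1-3\varepsilon)\theta\tau\quad\text{for all }\theta>0. \tag{7}$$

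Suppose first that $X_b(s',t)\ge\tau$ for some $b,s',t$. Choose $s$ with $s'\in s+H$. Then $\Lambda_s(\theta)\ge\theta\tau-\ln(Q|H|)\ge\theta\tau-L$, which gives (7).

Otherwise, the zero mean over $t$ implies $|X_b|\le Q\tau$ everywhere, that is, $|\theta_0X_b|\le2QL$. Apply (1) to the $2k^2$ functions $s\mapsto\mathbb E_t(\theta_0X_b(s,t))^j$ with $j\in\{2,3\}$, and add the inequalities. For some $s$, all their averages over $s+H$ differ from their means by at most $\sqrt2\,k\lambda(2QL)^3\le k^{-2}$. Fix this seed.

The inequality $e^z\ge1+z+z^2/2+z^3/6$ holds for all real $z$, and $\theta_0^3B^3T=o(k^{-2})$. Thus, for $\theta=x\theta_0$ with $0\le x\le2$,
$$\mathbb E_{a,t}\,e^{\theta X_b(s+a,t)}\ge1+\theta^2S_b/2-O(k^{-2}).$$
Here $\theta^2S_b=O(L/k^2)=o(1)$, and $\theta_0^2\sum_bS_b/2\ge(1-\varepsilon)L$. Taking logarithms and summing gives
$$\Lambda_s(x\theta_0)\ge(1-2\varepsilon)x^2L-O(1).$$
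Since $\theta\tau=2xL$ and $1+x^2\ge2x$, this proves (7) for $x\le2$. For $x>2$, convexity gives $\Lambda_s(x\theta_0)\ge(x/2)\Lambda_s(2\theta_0)\ge(1-3\varepsilon)2xL$.

*Step 4: the set.* Arrange the blocks into $k$ batches of $k$ blocks. The total of a batch is a function on $\Gamma=(H\times\mathbb Z_Q)^k$, where $|\Gamma|=T^{o(1)}$. Lemma 3.6 gives a set $\mathcal G$ of size at most $T^{\kappa+o(1)}$, which does not depend on the $f_i$. For the seed in (7), some element of $\mathcal G$ has total at least $(1-3\varepsilon)\tau$. Taking all seeds, all elements of $\mathcal G$ and all shifts gives at most $|\Omega||\mathcal G|P\le T^{1+\kappa+o(1)}$ words. □

### 3.5 Proofs of the Hardness Theorems

In each proof, the YES case follows from Lemma 3.5. We treat the NO case.

**Proof of Theorem 3.3.** (a) For each $p\in\{\alpha,\beta\}$, apply Lemma 3.7 with $\kappa=(1-\eta)(c-1)$, $v=2h(\sigma(p)^2-3\eta)$ and accuracy $\eta$. Create one user for each configuration and each word of $\mathcal H$. For large $T$ there are fewer than $\lfloor K^c\rfloor$ users, and we duplicate users to reach this number.

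Fix a list and a level $p$. By Lemma 3.5, some configuration has $\sum_i\mathrm{Var}f_i\ge vT$. Apply Lemma 3.7 to the functions $f_i-\mathbb Ef_i$, and separately to their negatives. By (2), one user lies above $p$ and another lies below $p$, each by at least
$$(1-\eta)\sqrt{2\kappa(\sigma(p)^2-3\eta)\ln T/K}.$$
For small $\eta$ and large $K$, this is at least $(\sigma(p)-\varepsilon)\delta$.

(b) Draw $\lfloor n/2\rfloor$ potential users at level $\alpha$ and the rest at level $\beta$, uniformly and independently. Fix a list, a level and a direction. Since $\sum_i\mathrm{Var}f_i=O(K)$ always, Lemma 3.5 shows that a constant fraction of the configurations have variance at least $(\sigma(p)^2-4\eta)K$.

We use Kolmogorov's lower exponential bound [21, Theorem 5.2.2]. If $Z$ is a sum of independent centered variables bounded by $B$, and $S=\mathrm{Var}Z$, then $\Pr[Z>x\sqrt S]\ge e^{-(1+\eta)x^2/2}$, provided that $x$ is large enough and $xB/\sqrt S$ is small enough in terms of $\eta$.

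Take $x=(1-\eta)\sqrt{2\ln(n/K)}$. Each user at the fixed level then deviates as required with probability $\Omega((K/n)^{1-\eta})$. The probability that none does is $\exp(-\Omega(KC^\eta))$. There are only $2^{O(K)}$ lists, so a union bound finishes the proof for large $C$. □

**Proof of Theorem 3.4.** Take $\alpha=\beta=p$, and identify $\Sigma$ with $\mathbb Z_{|\Sigma|}$. Use all configurations and all words $\omega_i=r_0+\langle r,\mathrm{bin}(i)\rangle$, where $\mathrm{bin}(i)$ is the binary expansion of $i$ and the entries of $(r_0,r)$ range over $\Sigma$. There are polynomially many such words, and their letters are uniform and pairwise independent. By (2) and Lemma 3.5, every list has $SW=p$ and $\mathrm{Var}\ge(\sigma(p)^2-3\eta)/K$. Both bounds follow for small $\eta$ and large $K$. □

## 4 OPTIMIZATION FRAMEWORK WITH MATCHING GUARANTEES

We now approximate the whole trade-off between social welfare and the two extreme utilities.

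**Theorem 4.1.** *For every $\varepsilon>0$ there are a constant $C$ and a deterministic polynomial-time algorithm with the following property. If $CK\le n\le e^{K/C}$, it outputs at most $(K+1)^2$ lists. For every list $I^*$, with minimum utility $\alpha$ and maximum utility $\beta$, some output $I$ satisfies $SW(I)\ge SW(I^*)-O(\ln n/K)$ and*
$$\alpha-(\sigma(\alpha)+\varepsilon)\delta\le U(u,I)\le\beta+(\sigma(\beta)+\varepsilon)\delta\quad\text{for all }u.$$

The proof needs two lemmas.

**Lemma 4.2.** *Let $M$ be a rational positive semidefinite $N\times N$ matrix, and let $\varepsilon\in(0,1]$ be rational. In any rational subspace of codimension less than $\varepsilon N/2$, one can find in polynomial time a vector $z\ne0$ with*
$$z^\top Mz\le(1+\varepsilon)\sum_jM_{jj}z_j^2.$$

**Proof.** Rows with zero diagonal entry vanish. Rescale the other coordinates to make their diagonal entries $1$. The trace is then at most $N$, so at most $N/(1+\varepsilon)$ eigenvalues exceed $1+\varepsilon$. The inequality therefore holds on a subspace of dimension at least $\varepsilon N/2$, which meets the given subspace nontrivially. To find $z$, diagonalize the difference of the two forms on the given subspace by symmetric Gaussian elimination. □

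For vectors $c_u\in[-1,1]^m$, write $V_u(x)=\sum_jc_{uj}^2x_j(1-x_j)$.

**Lemma 4.3.** *Fix a rational $\varepsilon\in(0,\frac14]$. Suppose we are given rational vectors $c_1,\dots,c_r\in[-1,1]^m$ and $x^0,e_1,e_2\in[0,1]^m$, rationals $\theta_u\in(0,\varepsilon]$, and an integer $1\le s\le r$. In deterministic polynomial time one can find $x\in[0,1]^m$ with at most $2(s+4)/\varepsilon$ fractional coordinates, such that $|e_i\cdot(x-x^0)|\le1$ for $i=1,2$ and*
$$c_u\cdot(x-x^0)\le(1+\varepsilon)^3\,\frac{\theta_uV_u(x^0)}2+\frac{\ln(r/s)+4}{\theta_u}\quad\text{for all }u.$$

**Proof.** Define
$$E_u(x)=\theta_uc_u\cdot(x-x^0)+\tfrac12(1+\varepsilon)^3\theta_u^2\big(V_u(x)-V_u(x^0)\big),\qquad\Phi=\sum_ue^{E_u}.$$
Each $E_u$ is concave, and its gradient $g_u$ satisfies $|g_{uj}|\le(1+\varepsilon)\theta_u|c_{uj}|$.

Let $\gamma=1/(C_0m^3)$ for a large absolute constant $C_0$. Call a coordinate *alive* if it lies in $(\gamma,1-\gamma)$. Start at $x^0$, and repeat the following step while more than $2(s+4)/\varepsilon$ coordinates are alive.

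Compute rationals $w_u$ within a factor $1\pm\gamma^3$ of $e^{E_u}$, and call the $s$ rows of largest weight *protected*. Apply Lemma 4.2 to $M=\sum_uw_ug_ug_u^\top$ on the alive coordinates. Require $z$ to be orthogonal to $x$, $e_1$, $e_2$, $\sum_uw_ug_u$ and the protected gradients. Scale $z$ so that $\frac12\le\|z\|_2\le1$. Move to $x+\gamma z$, and round the alive coordinates down to multiples of $\gamma^3$.

Each step increases $\|x\|_2^2$ by at least $\gamma^2/8$, so there are at most $8m/\gamma^2$ steps. Before rounding, $E_u$ changes by
$$\Delta_u=\gamma\,g_u\cdot z-\tfrac12\gamma^2(1+\varepsilon)^3\theta_u^2\sum_jc_{uj}^2z_j^2.$$
Expand $\sum_uw_ue^{\Delta_u}$ in powers of $\gamma$. The linear term vanishes. The quadratic term is nonpositive by Lemma 4.2 and the gradient bound. Including the numerical errors, $\Phi$ grows by a factor of at most $1+O(m^{3/2}\gamma^3)$ per step. Hence $\Phi\le2r$ throughout.

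An unprotected row has $e^{E_u}\le4r/s$, and one step raises its exponent by at most $\frac12$. While a row is protected, its exponent rises only through rounding, by at most $\frac12$ in total. So $E_u\le\ln(r/s)+3$ at all times. Likewise, $e_i\cdot x$ drifts by at most $\frac12$.

Finally, round every coordinate that is not alive to the nearest integer. This moves $x$ by at most $m\gamma\le\frac12$ in $\ell_1$ norm. Since $V_u\ge0$, the bound on $E_u$ gives the claim. □

**Algorithm 1** Rounding Algorithm for Fairness-Aware Recommendation

For each pair $\alpha'\le\beta'$ of multiples of $1/K$ in $[0,1]$:

1. Maximize social welfare over $x\in[0,1]^m$ with $\sum_jx_j=K$ and all fractional utilities in $[\alpha',\beta']$. Skip the pair if this linear program is infeasible.
2. Apply Lemma 4.3 once, leaving $O(\varepsilon^3K)$ fractional coordinates.
3. Apply it repeatedly to halve their number, until $O(\ln n)$ remain.
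4. Round these down, add or remove items to reach size $K$, and output the list.

**Proof of Theorem 4.1.** It suffices to obtain $O(\varepsilon)$ in place of $\varepsilon$, for small rational $\varepsilon$. Put $L=\ln(n/K)$, so that $K\delta=\sqrt{2KL}$. For large $C$, both $K$ and $L$ are large and $L/K$ is small.

Round $\alpha$ down and $\beta$ up to obtain $\alpha'$ and $\beta'$. Then $I^*$ is feasible in line 1. Let $x^0$ be the optimum found, and let $p_u$ be its utilities. In Lemma 4.3, let $e_1$ be the all-ones vector and $e_2$ the vector of average relevances. Use the $r=2n$ rows $\pm c_u$, where $c_{uj}=rel(u,j)-p_u$. Since $rel^2\le rel$,
$$V_u(x^0)\le\sum_jc_{uj}^2x_j^0\le K\sigma(p_u)^2. \tag{8}$$

In line 2, take $s=\lceil\varepsilon^4K\rceil$, and take $\theta_u$ within a factor $1+\varepsilon$ of $\sqrt{2L/(K(\sigma(p_u)^2+\varepsilon^2))}$. For large $C$ we have $\theta_u\le\varepsilon$ and $\ln(r/s)+4\le(1+\varepsilon)L$. Thus
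$$|c_u\cdot(x-x^0)|\le(1+\varepsilon)^4(\sigma(p_u)+\varepsilon)K\delta,$$
and at most $3\varepsilon^3K$ coordinates remain fractional.

In line 3, suppose that $N\ge200\ln r$ coordinates are fractional. Use accuracy $\frac14$, $s=\lfloor N/32\rfloor$, and $\theta_u$ within a factor $2$ of $\sqrt{\ln(r/N)/N}$. This leaves at most $N/2$ fractional coordinates and adds error $O(\sqrt{N\ln(r/N)})$. These errors sum to $O(\sqrt{\varepsilon^3KL})=O(\varepsilon K\delta)$.

There are $O(\ln K)$ calls, so line 4 changes $O(\ln n)$ coordinates. This gives the welfare bound. For large $C$ we also have $\ln n\le\varepsilon K\delta$. Therefore
$$|U(u,I)-p_u|\le(\sigma(p_u)+O(\varepsilon))\delta.$$

Finally, $|\sigma(p)-\sigma(q)|\le\sqrt{|p-q|}$, and $t-\delta\sqrt t\ge-\delta^2/4$ for $t\ge0$. As $p_u\ge\alpha'$, we obtain
$$p_u-\sigma(p_u)\delta\ge\alpha'-\sigma(\alpha')\delta-\delta^2/4\ge\alpha-(\sigma(\alpha)+O(\varepsilon))\delta.$$
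The upper bound is symmetric. □

Choosing the fairest output and comparing with Theorem 3.3(a) gives the thresholds.

**Corollary 4.4.** *Let $n=\lfloor K^c\rfloor$ for a rational $c>1$, and fix a small $\varepsilon>0$. For large $K$, each loss below is achievable in polynomial time when multiplied by $1+\varepsilon$, and NP-hard to achieve when multiplied by $1-\varepsilon$.*

1. *For Least Misery, the additive loss $\delta/2=\sqrt{\ln(n/K)/(2K)}$.*
2. *For Min-Max Ratio, when some list has fixed rational extreme utilities $0<\alpha\le\beta<1$, the relative loss*
$$\Big(\sqrt{\tfrac{1-\alpha}{\alpha}}+\sqrt{\tfrac{1-\beta}{\beta}}\Big)\delta$$
*from the value $\alpha/\beta$.*

**Proof.** For the first part, use $\sigma\le\frac12$ in Theorem 4.1 and $\alpha=\beta=\frac12$ in Theorem 3.3(a). For the second, expand the ratio of the two endpoint bounds as $\delta\to0$. □

Theorem 3.4 is tight as well.

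**Theorem 4.5.** *Fix a rational $p\in(0,1)$ and $\varepsilon>0$, and let $K$ be large. If some list gives every user utility $p$, a deterministic polynomial-time algorithm finds a list with*
$$F_{Var}\ge1-(1+\varepsilon)\frac{p(1-p)}K\quad\text{and}\quad F_J\ge1-(1+\varepsilon)\frac{1-p}{pK}.$$

**Proof.** We may assume that $\varepsilon\le1$ is rational. Find a fractional list $x$ with all utilities equal to $p$. Put $c_{uj}=rel(u,j)-p$ and
$$G(x)=\frac1n\sum_u\big[(c_u\cdot x)^2+(1+\varepsilon/2)V_u(x)\big].$$
Initially $G\le(1+\varepsilon/2)K\sigma(p)^2$, by (8).

While more than $4/\varepsilon$ coordinates are fractional, apply Lemma 4.2 with accuracy $\varepsilon/2$ to $\sum_uc_uc_u^\top$ on those coordinates. It gives a direction with coordinate sum zero along which $G$ is concave. Move to the endpoint of the feasible segment where $G$ is smaller. This makes another coordinate integral without increasing $G$. The direction depends only on the set of fractional coordinates, so bit lengths stay polynomial.

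Round the remaining coordinates while preserving their sum. For large $K$,
$$R:=\frac1n\sum_u(U(u,I)-p)^2\le(1+\varepsilon)\frac{\sigma(p)^2}K.$$
The variance is at most $R$. Moreover, $1-F_J$ is the squared sine of the angle between the utility vector and $(p,\dots,p)$, so it is at most $R/p^2$. □

## 5 CONCLUSION

We strengthened the NP-hardness of Least Misery and Min-Max Ratio fairness to approximation thresholds with exact leading constants, and proved matching bounds for Variance and Jain's fairness on perfectly fair instances. The results concern the Average semantic, and the lower bounds use fixed utility levels. The first two thresholds also require $n/K$ to be large. The sharp constants for groups of size comparable to $K$, and for utility levels that tend to zero, are not determined here.
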